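\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks, citecolor=blue, urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{\normalsize A computational threshold for detecting interference in randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization alone can justify a lower confidence bound on the number of units affected by treatments other than their own. We ask how much of this evidence can be extracted in polynomial time. Outcomes are binary, and procedures must be valid for all potential outcomes. Power is measured under a model that is known to the analyst and has efficiently computable marginal likelihoods.

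For cluster randomized experiments with treatment probability one half, we find a sharp threshold at one quarter. If any valid method can show with vanishing error that a fraction $1/4+\epsilon$ of the units are affected, then a simple polynomial-time test of no interference is consistent. In contrast, for every $\epsilon>0$ there are models with bounded cluster size and network degree in which a fraction $1/4-\epsilon$ can be shown to be affected, yet no polynomial-time test has worst-case asymptotic power above its level, unless $\NP\subseteq\BPP$. Under the same complexity assumption, detection also fails at some positive fraction when units are randomized individually. If the degree is unrestricted, polynomial-time confidence bounds cannot be guaranteed to exceed a fraction $\epsilon$ even when $1/2-\epsilon$ is attainable.
\end{abstract}

\section{Introduction}

An experimenter who suspects spillovers may want evidence that does not rest on a model for them. Randomization supplies such evidence in two forms. One can test the hypothesis of no interference \citep{aronow,athey}, and one can give a lower confidence bound on the prevalence of interference, meaning the number of units that it affects \citep{choi23,choi24}. In both cases the procedure must be valid for every value of a large set of unobserved potential outcomes. Existing methods make this manageable by giving something up. Conditional tests freeze the treatments of a set of focal units, and the intervals of \citet{choi23} use a linear statistic and a convex relaxation of an integer program. One might hope that a better algorithm would recover all of the evidence in the data.

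We show that no efficient algorithm does so, under the standard conjecture $\NP\not\subseteq\BPP$ that NP-hard problems have no randomized polynomial-time solution. We also locate where the difficulty begins. To separate it from the difficulty of finding a good model, we tell the analyst the true distribution of the binary outcomes, and we require its marginal likelihoods to be easy to compute. The only demand is that validity must not rely on this information.

Our main result concerns experiments that treat clusters with probability one half. Below a prevalence of $1/4$, detection is intractable in the worst case, even with bounded cluster size and network degree (Theorem \ref{th:main}). An exponential-time analysis of the hard experiments shows that nearly a quarter of the observed outcomes were changed by the treatment of other clusters, and that nearly all units are susceptible to such changes. A polynomial-time analysis cannot be guaranteed to show that even one unit is affected. Above $1/4$ the obstacle disappears: if any method can establish such a prevalence, then a constant number of likelihood comparisons will reject the hypothesis of no interference (Theorem \ref{th:easy}). Fisher's hypothesis of no effect has no corresponding hard region.

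Two further results concern individually randomized experiments. Detection remains intractable at a small constant prevalence (Theorem \ref{th:unit}). For networks of unrestricted degree, interval estimation is intractable over its whole range: no efficient method can be guaranteed to establish a prevalence above $\epsilon$, even where an inefficient one establishes $1/2-\epsilon$ (Theorem \ref{th:interval}).

The hardness of detection comes from a familiar feature of causal inference. Without interference, each cluster holds two potential outcomes and reveals one of them. In cryptography this is called an oblivious transfer, and it can be used to prove a statement without disclosing the proof \citep{kilian}. We build outcome distributions that are easy to describe, but for which any explanation without interference must conceal the solution of an NP-hard problem. These distributions are artificial and the constants involved are large. The results therefore limit what a general method can guarantee, and do not suggest that typical experiments are hard to analyze.

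\section{Related Literature}

The estimands that we study are due to \citet{choi23,choi24}, who gives conservative estimates and one-sided intervals for them. Conditional randomization tests are developed in \citet{aronow}, \citet{athey}, \citet{basse} and \citet{puelz}. Several of these methods call for difficult optimization, such as integer programming or a search for bicliques. That leaves open whether another method could avoid the difficulty. We know of no earlier computational lower bound that applies to all valid tests of no interference. \citet{gao} prove that specification tests have no worst-case power against unrestricted alternatives. Their obstacle is a lack of information, whereas our alternatives can be detected with exponentially small error. The test in Theorem \ref{th:easy} is a version of the pairwise comparison test of \citet{zhong}, and its validity follows from a tournament argument as in \citet{barber}. Our contribution there is the power guarantee.

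\citet{robins} relate the absence of interference to Bell's inequalities. Exact membership in the associated correlation polytopes is NP-complete \citep{pitowsky}. A statistical lower bound needs more, since the violation must be visible in a single observation, with binary treatments, and must survive changes to a constant fraction of the outcomes. Gaps between statistical and computational limits are known in other testing problems, usually under average-case conjectures \citep{berthet}. Ours follow from worst-case hardness, because the network is part of the input.

Our proofs borrow several ideas. Zero-knowledge proofs from oblivious transfer are due to \citet{kilian}, and zero-knowledge probabilistically checkable proofs are studied by \citet{kpt}. \citet{broadbent} use simulatable proofs to show that consistency of quantum marginals is hard. Lemma \ref{le:rare} uses the many-prover form of label cover from \citet{feige}. Lemma \ref{le:cover} adapts an argument of \citet{ahhm} for partial concept classes, with a counting device from \citet{abch}. The passage from clusters to individuals is in the spirit of \citet{bcr}.

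\section{Problem Formulation}

\subsection{Preliminaries}

There are $N=nb$ units in $n$ clusters of size $b$. Individual randomization is the case $b=1$. The treatments of the clusters are $X\in\{0,1\}^n$, and the outcomes of the units are $Y=f(X)\in\{0,1\}^N$ for an arbitrary mapping $f$. We write $Y_i=f_i(X)\in\{0,1\}^b$ for the outcomes in cluster $i$, and $Y_A$ for those in a set $A$ of clusters. The Hamming distance $d(y,y')$ counts units.

A \emph{table} $\theta$ gives two vectors $\theta_i(0),\theta_i(1)\in\{0,1\}^b$ for each cluster, and we write $\theta(x)=(\theta_1(x_1),\ldots,\theta_n(x_n))$. There is \emph{no interference} if $f$ is of this form.

\subsection{Estimands}

Following \citet{choi23}, let $\theta^*$ be the table of outcomes under isolated treatment. Thus $\theta_i^*(a)$ is the value of $f_i$ when cluster $i$ receives treatment $a$ and every other cluster is a control. The number of affected units is
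\[ \psi=d\big(Y,\theta^*(X)\big). \]
Following \citet{choi24}, let $\psi^+$ count the units whose outcome mapping is not a function of their own cluster's treatment alone. Then $\psi\le\psi^+$, and both vanish when there is no interference.

\subsection{Tests and Intervals}

A \emph{model} $P$ assigns a distribution $P_x$ on $\{0,1\}^N$ to each $x\in\{0,1\}^n$. Under the model, $X$ is drawn from the design and $Y$ from $P_X$. Equivalently, $f$ is drawn before the experiment with $f(x)\sim P_x$. We write $P_x(y_A)$ for a marginal probability.

A procedure may be randomized. It receives $(X,Y)$ and a description of a model, such as a network with covariates and a rule for generating outcomes. Descriptions have length polynomial in $N$. The model may guide the procedure, but validity must hold whether or not the model is correct:
\begin{enumerate}
\item A test has level $\alpha$ if it rejects with probability at most $\alpha$, for every description and every $f$ with no interference.
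\item A lower bound $L$ for $\psi$ has level $\alpha$ if $\PP(L>\psi)\le\alpha$ for every description and every $f$. Bounds for $\psi^+$ are defined likewise.
\end{enumerate}
We say that the \emph{asymptotic level} is $\alpha$ if these probabilities are at most $\alpha+o(1)$, uniformly as $n\to\infty$. Every lower bound gives a test of the same level, which rejects when $L>0$.

Let $\cP$ be a family of models. We call a prevalence $\gamma$ \emph{certifiable} on $\cP$ if some lower bound for $\psi$ has asymptotic level zero and satisfies $\PP(L\ge\gamma N)\to1$ uniformly over $\cP$. No limit is placed on its running time.

We say that \emph{detection is hard} on $\cP$ if the following holds for all $\alpha\in(0,1)$ and $\delta>0$. Every polynomial-time test of asymptotic level $\alpha$ has power at most $\alpha+\delta$ under infinitely many members of $\cP$, even though it is given the correct description.

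\section{Computational Limits}

\subsection{Assumptions}

Assumption \ref{as:design} specifies the design. Throughout, $p\in(0,1)$ is a fixed rational number and $\rho=\min(p,1-p)$.

\begin{assumption}\label{as:design}
Either the treatments are independent with $\PP(X_i=1)=p$, or the treated set is a uniformly random set of $\lfloor pn\rfloor$ clusters.
\end{assumption}

Assumption \ref{as:tractable} ensures that the model itself poses no computational problem.

\begin{assumption}\label{as:tractable}
There are polynomial-time algorithms that, given the description of any $P\in\cP$ and any $x$, sample from $P_x$ and evaluate $P_x(y_A)$ for any $A\subseteq[n]$ and any $y_A$.
\end{assumption}

We let algorithms draw uniformly from any finite range. Simulating these draws by coin tosses changes probabilities by a negligible amount.

Assumption \ref{as:local} says that the model acts along a sparse network. It strengthens the hardness results in which it appears, and our positive result does not need it.

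\begin{assumption}\label{as:local}
There is a constant $d_{\max}$ such that each $P\in\cP$ has a known graph on the clusters with degrees at most $d_{\max}$, and independent variables $\xi_1,\ldots,\xi_n$, for which $Y_i$ under $P_x$ is a function of the pairs $(x_j,\xi_j)$ belonging to $i$ and its neighbors.
\end{assumption}

\subsection{Hardness of Detection}

Theorem \ref{th:main} is our main result. Its proof is in Appendix \ref{sec:main}.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:design} hold and let $0<\epsilon<\rho/2$. There are constants $b,c,C>0$, and a family $\cP$ with cluster size $b$ that satisfies Assumptions \ref{as:tractable} and \ref{as:local}, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are lower bounds $L$ for $\psi$ and $L^+$ for $\psi^+$, each of level $Ce^{-cN}$, for which
\[ L\ge(\rho/2-\epsilon)N\qquad\text{and}\qquad L^+\ge(1-\epsilon)N \]
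with probability one under every member of $\cP$.
\item Unless $\NP\subseteq\BPP$, detection is hard on $\cP$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds in part (a) use the data only to check a list of local constraints, which takes linear time. The expensive step is to verify that no table comes close to satisfying these constraints, which is needed for coverage. This step depends on the network and covariates, and plays the role of the global optimization in \citet{choi23}. Part (b) shows that no change of statistic or relaxation can avoid it in general.
\end{remark}

The cluster size in Theorem \ref{th:main} depends on $\epsilon$. Theorem \ref{th:unit}, proven in Appendix \ref{sec:unit}, removes the clusters at the cost of a much smaller prevalence.

\begin{theorem}\label{th:unit}
Let Assumption \ref{as:design} hold with $b=1$. There are $\gamma>0$ and a family $\cP$ satisfying Assumptions \ref{as:tractable} and \ref{as:local} on which $\gamma$ is certifiable. Unless $\NP\subseteq\BPP$, detection is hard on $\cP$.
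\end{theorem}

\subsection{Efficient Detection}

Given $\alpha\in(0,1)$, let $Q=\lceil1/\alpha\rceil-1$. Draw $X^1,\ldots,X^Q$ independently from the design, and let $A_q=\{i:X^q_i=X_i\}$. The \emph{comparison test} rejects when
\begin{equation}\label{eq:test}
P_X(Y_{A_q})>P_{X^q}(Y_{A_q})\qquad\text{for all }q\in[Q].
\end{equation}
It runs in polynomial time under Assumption \ref{as:tractable}. Theorem \ref{th:easy}, proven in Appendix \ref{sec:easy}, shows that it has high power whenever any method can establish a prevalence above $p(1-p)$.

\begin{theorem}\label{th:easy}
Let Assumption \ref{as:design} hold, with any cluster size, and let $\epsilon>0$. The comparison test has level $\alpha$. Suppose that some lower bound $L$ for $\psi$ has level $\alpha'$, and that under a model $P$,
\[ \PP\big(L\ge(p(1-p)+\epsilon)N\big)\ge1-\beta'. \]
Then the power of the comparison test under $P$ is at least $1-(\alpha'+\beta'+r_n)/\alpha$, where $r_n$ depends only on $n,p,\epsilon$ and tends to zero as $n\to\infty$.
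\end{theorem}

When $p=1/2$, the constants $\rho/2$ and $p(1-p)$ both equal $1/4$, which gives the threshold. On every family that satisfies Assumption \ref{as:tractable} and has a certifiable prevalence above $1/4$, a polynomial-time test is consistent. Unless $\NP\subseteq\BPP$, this statement is false with any smaller constant in place of $1/4$. We do not determine the exact threshold for $p\ne1/2$, or for a prescribed cluster size such as $b=1$.

\begin{remark}
The constant $1/4$ has a simple origin. Running the model at an independent assignment fills in one potential outcome for each cluster, and for half of the clusters it is the one that will be observed. Coin tosses then match half of the remaining outcomes. A larger prevalence can be certified only if the two assignments induce different distributions on the clusters where they agree, and \eqref{eq:test} looks for this difference.
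\end{remark}

\begin{remark}
For Fisher's hypothesis that $f$ is constant, one may take $A_q=[n]$ in \eqref{eq:test}. The resulting test has level $\alpha$, and has power at least $1-(\alpha'+\beta')/\alpha$ whenever some test of that hypothesis has level $\alpha'$ and power $1-\beta'$ (Appendix \ref{sec:easy}). Under Assumption \ref{as:tractable}, consistent detection of an effect is therefore efficient whenever it is possible.
\end{remark}

\subsection{Interval Estimation}

Above the threshold, interference can be detected efficiently. Theorem \ref{th:interval} shows that its prevalence can still be out of reach. The models used here do not have bounded degree. The proof, in Appendix \ref{sec:interval}, is a short reduction from a theorem of \citet{hastad}.

\begin{theorem}\label{th:interval}
Let Assumption \ref{as:design} hold with $b=1$, and let $0<\epsilon<1/4$. There is a family $\cP$ satisfying Assumption \ref{as:tractable} on which $1/2-\epsilon$ is certifiable, with the following property. Unless $\NP\subseteq\BPP$, for all $\alpha\in(0,1)$ and $\delta>0$, every polynomial-time lower bound $L$ for $\psi$ of asymptotic level $\alpha$ has
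\[ \PP(L>\epsilon N)\le\alpha+\delta \]
under infinitely many members of $\cP$.
\end{theorem}

\begin{remark}
No prevalence above $1/2$ is ever certifiable. By changing $f$ only at assignments that treat at most one cluster, we can make $\theta^*$ identically zero or identically one. Outside these assignments, the two resulting values of $\psi$ sum to $N$. Hence a bound of level $\alpha$ exceeds $N/2$ with probability at most $2\alpha+o(1)$.
\end{remark}

\section{Example}

A standard example from the study of Bell's inequalities \citep{chsh,pr} shows the kind of evidence that exists below the threshold. Let $b=1$, use independent treatments with $p=1/2$, and divide the units into pairs. Independently for each pair $(i,j)$, let $(Y_i,Y_j)$ be uniform subject to
\begin{equation}\label{eq:pr}
Y_i+Y_j=X_iX_j \pmod 2.
\end{equation}
For every set $A$, the distribution of $Y_A$ depends only on $X_A$. All average spillover effects are therefore zero, and the comparison test never rejects.

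Nevertheless, no table satisfies \eqref{eq:pr} at all four values of $(X_i,X_j)$, since the four equations sum to $0=1$. So $\theta^*(X)$ violates \eqref{eq:pr} in each pair with probability at least $1/4$, independently across pairs. By Hoeffding's inequality,
\[ L=\frac N8-\sqrt{\frac N4\log\frac1\alpha}-\#\{\text{pairs in which $Y$ violates \eqref{eq:pr}}\} \]
has level $\alpha$ for all potential outcomes. Under the model, $L/N\to1/8$.

Here coverage is verified by inspecting four equations. In the proof of Theorem \ref{th:main}, we replace \eqref{eq:pr} by overlapping constraints that are just as easy to check on the data. Whether some table satisfies them becomes an NP-hard question about the whole network.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

\subsection{Preliminaries}

The second design in Assumption \ref{as:design} is the first conditioned on an event of probability at least $1/(C_0\sqrt n)$, where $C_0$ depends only on $p$. Probability bounds for independent treatments therefore hold for both designs after multiplication by $C_0\sqrt n$. In particular, suppose that $F(x)$ changes by at most 1 when one treatment changes, and let $\bar F$ be its mean under independent treatments. The inequality of \citet{mcdiarmid} gives, for both designs,
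\begin{equation}\label{eq:conc}
\PP\big(|F(X)-\bar F|\ge t\big)\le2C_0\sqrt n\,e^{-2t^2/n}.
\end{equation}

An instance of \emph{label cover} is a bipartite graph with left vertices $[n]$, together with a map $\pi_{iv}:\Z_K\to\Z_K$ for each edge $(i,v)$. A labeling $\sigma$ of the vertices satisfies this edge if $\pi_{iv}(\sigma_i)=\sigma_v$. The next result combines \citet{almss} and \citet{raz}; see \citet{feige} for the regular, bounded-degree form.

\begin{theorem}\label{th:lc}
For every $\delta_0>0$ there is $K$ such that, for label cover instances that are regular on each side with degrees at most $K$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item \textup{(Satisfiable)} Some labeling satisfies every edge.
\item \textup{(Far)} No labeling satisfies more than a fraction $\delta_0$ of the edges.
\end{itemize}
\end{theorem}

We choose constants in the following order. Let $\eta=\rho\epsilon/7$ and $\ell=\lceil\eta^{-2}\rceil$. Choose an integer $M\ge4$ with
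\begin{equation}\label{eq:M}
3\log_2(1+M\ell^2)\,\log(1+2M\ell)\le2\eta^2M,
\end{equation}
and apply Theorem \ref{th:lc} with $\delta_0=\eta/(2M^2\ell^4)$. Repeating each left vertex $M$ times preserves both cases, so we may assume that the right degrees are at least $M$.

The clusters of our experiment are the left vertices. A \emph{block} is a right vertex $v$ together with a set $B$ of $M$ of its neighbors, and we denote it by $B$. Each cluster lies in the same bounded number $r$ of blocks, so there are $rn/M$ blocks. Let $G$ be the graph that joins clusters lying in a common block. Its degree is bounded.

\subsection{Construction}

A \emph{gadget} is a block together with an ordered tuple $(i,j,k,l)$ of four distinct clusters in it. Its relation is
\[ R=\{(\sigma,\sigma')\in\Z_K^2:\pi_{iv}(\sigma)=\pi_{jv}(\sigma')\}. \]
If some $R$ is empty, the instance is visibly not satisfiable. We discard such instances, which preserves NP-hardness.

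A gadget has ten entries. Two of them, $U$ and $V$, are vectors indexed by $\Z_{|R|}$ with components in $\Z_K^2$. The others, $w_1,\ldots,w_8$, lie in the group $\Z_{|R|}\times\Z_K^2$. Each of the four clusters displays some of the entries, according to its own treatment:
\begin{center}
\begin{tabular}{l|cccc}
 & $i$ & $j$ & $k$ & $l$\\ \hline
Control & $w_1$ & $w_2$ & $U$ & $V$\\
Treated & $w_4$ & $w_5$ & $w_6,w_7$ & $w_3,w_8$
\end{tabular}
\end{center}
Every cluster $i$ also displays one \emph{share} $s_i\in\Z_K$, which is common to all of its gadgets. Depending on the four treatments, the gadget imposes the following check:
\begin{center}
\begin{tabular}{c|l}
$(x_i,x_j,x_k,x_l)$ & Check\\ \hline
$(\ast,\ast,0,0)$ & $U+V$ lists each element of $R$ once\\
$(0,0,0,1)$ & $(s_i,s_j)=U_J-\mu$, where $(J,\mu)=w_1+w_2+w_3$\\
$(1,1,1,0)$ & $(s_i,s_j)=V_J+\mu$, where $(J,\mu)=w_4+w_5+w_6$\\
$(0,0,1,1)$ & $w_1+w_2+w_3=w_7+w_8$\\
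$(1,1,1,1)$ & $w_4+w_5+w_6=w_7+w_8$
\end{tabular}
\end{center}
For other treatments there is no check. Each check involves only displayed quantities, and can be passed for any values of the shares.

The \emph{record} of a cluster consists of its share and everything that it displays in its gadgets. The number of possible records is bounded, and we let $b$ be a fixed power of two that is at least this bound. For each cluster and treatment, we encode the records by distinct rows of a $b\times b$ Hadamard matrix, reading $\pm1$ as binary outcomes. The codewords are orthonormal under $\langle y,y'\rangle=b^{-1}\sum_ty_ty'_t$. We identify records with their codewords.

The model $P_x$ draws the shares independently and uniformly. Then, independently for each gadget, it draws the displayed entries uniformly among those that pass the check. Its support $\cC_x$ consists of the outcomes that pass all checks. We use the label cover instance as the description of $P$, and let $\cP$ be the family of models built from far instances.

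\subsection{Proof of Theorem \ref{th:main}}

We use five lemmas, which are proven in Sections \ref{sec:l12} and \ref{sec:l345}. Lemma \ref{le:tractable} verifies the assumptions.

\begin{lemma}\label{le:tractable}
The models built from all instances satisfy Assumptions \ref{as:tractable} and \ref{as:local}. Moreover, $P_x(y_A)$ factors over the connected components of the subgraph that $G$ induces on $A$.
\end{lemma}

Lemma \ref{le:null} shows that a satisfiable instance produces data that have an exact explanation without interference.

\begin{lemma}\label{le:null}
If the instance is satisfiable, there is a random table $\theta$ such that $\theta(x)\sim P_x$ for every $x$.
\end{lemma}

The remaining lemmas concern far instances. Fix a list $\Lambda_{i,a}$ of at most $\ell$ records for each cluster $i$ and treatment $a$. Given $x$ and $y\in\cC_x$, call $i$ a \emph{hit} if $y_i\in\Lambda_{i,x_i}$. The \emph{trace} of $(x,y)$ on a block $B$ is the partial function $h$ with $h(i)=(x_i,y_i)$ for the hits $i\in B$. Let $\cH_B$ be the set of all traces on $B$.

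A \emph{cube} of a set $\cH\subseteq\cH_B$ consists of a set $S\subseteq B$ and records $c_{i,0}\in\Lambda_{i,0}$, $c_{i,1}\in\Lambda_{i,1}$ for $i\in S$, such that for each $a\in\{0,1\}^S$ some $h\in\cH$ has $h(i)=(a_i,c_{i,a_i})$ for all $i\in S$. Its dimension is $|S|$. Every nonempty $\cH$ has one cube of dimension zero. Call $B$ \emph{good} if $\cH_B$ has no cube of dimension four, and hence none of larger dimension.

\begin{lemma}\label{le:rare}
If the instance is far, at least a fraction $1-\eta$ of the blocks are good.
\end{lemma}

\begin{lemma}\label{le:cover}
For each good block $B$ there is a set $\cZ_B\subseteq\{0,1\}^B$ with $\log|\cZ_B|\le2\eta^2M$, such that for all $x$ and $y\in\cC_x$, some $z\in\cZ_B$ has $z_i=x_i$ at every hit $i\in B$.
\end{lemma}

\begin{lemma}\label{le:hits}
Let the instance be far, and let the lists be empty outside a set $D\subseteq[n]$. Except with probability $2C_0\sqrt n\,e^{-2\eta^2n}$ over $X$, every $y\in\cC_X$ has at most $(1-\rho)|D|+3\eta n$ hits.
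\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Determine by exhaustive search whether the description is that of a member of $\cP$. If it is and $Y\in\cC_X$, return $L=(\rho/2-\epsilon)N$ and $L^+=(1-\epsilon)N$. Otherwise return zero. These bounds take the stated values under every member of $\cP$. It remains to check their level, for a far instance and an arbitrary $f$.

For $L$, let $\Lambda_{i,a}$ contain the records whose codewords have inner product at least $\eta$ with $\theta^*_i(a)$. By Bessel's inequality there are at most $\eta^{-2}\le\ell$ of them. In a cluster that is not a hit, $y_i$ and $\theta_i^*(X_i)$ differ at more than $(1-\eta)b/2$ units. Apply Lemma \ref{le:hits} with $D=[n]$. Outside its exceptional event, every $y\in\cC_X$ satisfies
\[ d(y,\theta^*(X))\ge(\rho-3\eta)(1-\eta)N/2\ge(\rho/2-2\eta)N\ge(\rho/2-\epsilon)N, \]
so that $L\le\psi$.

For $L^+$, we may suppose that $\psi^+<(1-\epsilon)N$. Then more than $\epsilon N$ units have outcomes determined by their own cluster's treatment. Let $D$ be the set of clusters containing at least $\epsilon b/2$ such units, so that $|D|\ge\epsilon n/2$. For $i\in D$, let $t_{i,a}\in\{0,\pm1\}^b$ give the outcomes of these units under treatment $a$, with zeros at the other units. Let $\Lambda_{i,a}$ contain the records that agree with $t_{i,a}$ on its support. Each has inner product $\|t_{i,a}\|^2\ge\epsilon/2$ with $t_{i,a}$, so Bessel's inequality gives $|\Lambda_{i,a}|\le2/\epsilon\le\ell$. If $Y\in\cC_X$, every member of $D$ is a hit. Since $\rho|D|>3\eta n$, this can happen only on the exceptional event of Lemma \ref{le:hits}.

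As $N=nb$ and $b$ is constant, both bounds have level $Ce^{-cN}$ for suitable $c$ and $C$.

(b) Suppose that a polynomial-time test has asymptotic level $\alpha$, and has power above $\alpha+\delta$ under all but finitely many members of $\cP$. Given an instance of label cover, construct $P$, draw $X$ from the design and $Y$ from $P_X$, and run the test. This takes polynomial time by Lemma \ref{le:tractable}.

For all large far instances, the test rejects with probability above $\alpha+\delta$. For a satisfiable instance, Lemma \ref{le:null} shows that $(X,Y)$ has the law of $(X,\theta(X))$, with $\theta$ independent of $X$. Conditioning on $\theta$, the rejection probability is at most $\alpha+\delta/2$ for all large $n$. A constant number of repetitions therefore distinguishes the two cases of Theorem \ref{th:lc} with probability at least $2/3$, and $\NP\subseteq\BPP$.
\end{proof}

\subsection{Proof of Lemmas \ref{le:tractable} and \ref{le:null}}\label{sec:l12}

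\begin{proof}[Proof of Lemma \ref{le:tractable}]
Each gadget can be sampled by an enumeration of bounded size. Let $\xi_i$ contain $s_i$ and the randomness of the gadgets whose first cluster is $i$. Since the clusters of a gadget are mutually adjacent, Assumption \ref{as:local} holds with the graph $G$.

We claim that the entries displayed by a proper subset of a gadget's clusters have a conditional law that does not depend on the shares. Only the treatments $(0,0,0,1)$ and $(1,1,1,0)$ need to be considered. In the first case, the entries are generated by drawing $U$, $J$ and $w_8$ uniformly, setting $\mu=U_J-(s_i,s_j)$, and splitting $(J,\mu)$ uniformly into $w_1+w_2+w_3$. If $k$ is omitted, then $(J,\mu)$ is uniform. If $i$, $j$ or $l$ is omitted, then the remaining $w$'s are independent, uniform, and independent of $U$. The second case is symmetric.

The gadgets are independent given the shares. Hence, for any records $y_A$,
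\[ P_x(y_A)=K^{-|A|}\prod_{g}q_g, \]
where $g$ ranges over the gadgets that meet $A$, and $q_g$ depends only on the treatments of $g$ and on the records of its clusters in $A$. Each factor is found by an enumeration of bounded size. A gadget meets at most one component of the subgraph induced on $A$, which gives the factorization.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:null}]
Let $\sigma$ satisfy every edge. Draw $s_i^0$ independently and uniformly, and let $s_i^1=\sigma_i-s_i^0$. Under treatment $a$, cluster $i$ will display the share $s_i^a$.

Fill in the gadgets independently, as follows. Write $s^a=(s_i^a,s_j^a)$, so that $s^0+s^1\in R$. Let $T$ be a uniformly random ordering of $R$, and let $J$ be the position at which $T_J=s^0+s^1$. Draw $U$ uniformly and independently of $T$, and set
\[ V=T-U,\qquad \mu=U_J-s^0=s^1-V_J,\qquad W=(J,\mu). \]
Split $W$ uniformly and independently in three ways, as $w_1+w_2+w_3$, as $w_4+w_5+w_6$, and as $w_7+w_8$. This defines both records of every cluster, and hence a table $\theta$.

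Fix $x$ and condition on all shares. Call a splitting complete if all of its terms are displayed. The displayed terms of an incomplete splitting are independent uniform variables, independent of everything else displayed. The terms of a complete splitting are uniform given their sum $W$. There are four cases.
\begin{enumerate}
\item If $(x_k,x_l)=(0,0)$, no splitting is complete. The pair $(U,V)$ is uniform subject to $U+V$ being an ordering of $R$.
\item If $(x_k,x_l)=(0,1)$, then $U$ is displayed and $V$ is not. The only splitting that can be complete is the first, and it is complete exactly when $x_i=x_j=0$. The variables $U$ and $J$ are independent and uniform, and $\mu=U_J-s^0$.
\item If $(x_k,x_l)=(1,0)$, then $V$ is displayed and $U$ is not. The only splitting that can be complete is the second, and it is complete exactly when $x_i=x_j=1$. As $V$ is uniform given $T$, the variables $V$ and $J$ are independent and uniform, and $\mu=s^1-V_J$.
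\item If $(x_k,x_l)=(1,1)$, neither $U$ nor $V$ is displayed, and $W$ is uniform. The third splitting is complete, and one other is complete exactly when $x_i=x_j$.
\end{enumerate}
In each case, the displayed entries are uniform among those that pass the check. This law depends only on the displayed shares $s_i^{x_i}$, which are independent and uniform. Thus $\theta(x)\sim P_x$.
\end{proof}

\subsection{Proof of Lemmas \ref{le:rare}, \ref{le:cover} and \ref{le:hits}}\label{sec:l345}

\begin{proof}[Proof of Lemma \ref{le:rare}]
Let $\Sigma_i$ be the set of sums $s^0+s^1$, where $s^a$ is the share of a record in $\Lambda_{i,a}$. Then $|\Sigma_i|\le\ell^2$. Say that distinct neighbors $i,j$ of $v$ \emph{collide} if $\pi_{iv}(\Sigma_i)$ and $\pi_{jv}(\Sigma_j)$ intersect.

Suppose that a block has a cube on the clusters $i,j,k,l$, and consider its gadget $(i,j,k,l)$. The eight records of the cube give values to all ten entries, and to shares $s^a=(s_i^a,s_j^a)$ for $a=0,1$. By the definition of a cube, these values pass the check under all sixteen treatments. The last two checks show that the three sums of $w$'s have a common value $(J,\mu)$. The first three then give
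\[ s^0+s^1=U_J+V_J\in R. \]
So every block that is not good contains a colliding pair.

If more than a fraction $\eta$ of the blocks were not good, two random distinct neighbors of a random right vertex would collide with probability above $\eta/M^2$. Label each left vertex $i$ by a uniform element of $\Sigma_i$. Independently, label each right vertex $v$ by choosing a uniform neighbor $j$ and applying $\pi_{jv}$ to a uniform element of $\Sigma_j$. Use an arbitrary label when the relevant set is empty. For a random edge $(i,v)$, we have $j\ne i$ with probability at least $1/2$. Given that $i$ and $j$ collide, the edge is satisfied with probability at least $\ell^{-4}$. The expected fraction of satisfied edges thus exceeds $\eta/(2M^2\ell^4)=\delta_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cover}]
For $\cH\subseteq\cH_B$, let $\nu(\cH)$ be its number of cubes. As $B$ is good, $\nu(\cH_B)\le(1+M\ell^2)^3$. Let $\cH[i,a,c]$ be the set of $h\in\cH$ with $h(i)=(a,c)$. For $c\in\Lambda_{i,0}$ and $c'\in\Lambda_{i,1}$,
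\begin{equation}\label{eq:halve}
\nu(\cH)\ge\nu(\cH[i,0,c])+\nu(\cH[i,1,c']).
\end{equation}
Indeed, a cube of either subset is a cube of $\cH$ that does not use $i$. A cube of both subsets yields a further cube of $\cH$, obtained by adjoining $i$ with the records $c$ and $c'$.

By \eqref{eq:halve}, for each $\cH$ and $i$ we can fix a treatment $a=a(\cH,i)$ such that
\[ \nu(\cH[i,1-a,c])\le\nu(\cH)/2\qquad\text{for all }c\in\Lambda_{i,1-a}. \]
Given $x$ and $y\in\cC_x$, start with $\cH=\cH_B$ and visit the clusters of $B$ in a fixed order. If $i$ is a hit and $x_i\ne a(\cH,i)$, then set $z_i=x_i$, write down the triple $(i,x_i,y_i)$, and replace $\cH$ by $\cH[i,x_i,y_i]$. Otherwise set $z_i=a(\cH,i)$ and leave $\cH$ unchanged.

The resulting $z$ agrees with $x$ at every hit, and it is determined by the triples that were written down. Each triple at least halves $\nu(\cH)$. Since $\cH$ always contains the trace of $(x,y)$, we have $\nu(\cH)\ge1$ throughout, so there are at most $3\log_2(1+M\ell^2)$ triples. Each triple has at most $2M\ell$ possible values. The number of possible $z$ is therefore at most $(1+2M\ell)^{3\log_2(1+M\ell^2)}$, and the claim follows from \eqref{eq:M}.
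\end{proof}

\begin{proof}[Proof of Lemma \ref{le:hits}]
For a good block, let
\[ F_B(x)=\max_{z\in\cZ_B}\#\{i\in B\cap D:x_i=z_i\}, \]
and for any other block let $F_B=M$. By Lemma \ref{le:cover}, every $y\in\cC_x$ has at most $F(x)=r^{-1}\sum_BF_B(x)$ hits.

Under independent treatments, each count in the maximum has mean at most $(1-\rho)|B\cap D|$ and is sub-Gaussian with variance proxy $M/4$. For a good block, it follows that
\[ \E F_B(X)\le(1-\rho)|B\cap D|+\sqrt{(M/2)\log|\cZ_B|}\le(1-\rho)|B\cap D|+\eta M. \]
Summing over the $rn/M$ blocks and using Lemma \ref{le:rare} gives $\bar F\le(1-\rho)|D|+2\eta n$. Changing one treatment changes $F$ by at most 1, so \eqref{eq:conc} with $t=\eta n$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:unit}}\label{sec:unit}

Start from the construction of Appendix \ref{sec:main} with $\epsilon=\rho/4$. In this appendix, $n$, $b$, $P$ and the word ``cluster'' refer to that construction, while $N$ and $X$ refer to the individually randomized experiment that we now define.

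Form a graph $\Gamma$ with vertices $(i,a,t)\in[n]\times\{0,1\}\times[b]$. This vertex stands for bit $t$ of the record of cluster $i$ under treatment $a$. Join $(i,a,t)$ to $(i',a',t')$ if $i=i'$ and $a\ne a'$, or if $i$ and $i'$ are at distance exactly two in $G$. The degrees of $\Gamma$ lie between 1 and a constant $\Delta$. The units are the edges of $\Gamma$, so that $n\le N\le nb\Delta$.

Label the two endpoints of each edge by 0 and 1, so that the treatment of a unit selects one of its endpoints. Call a vertex \emph{open} if all of its edges select it. No two open vertices are adjacent. Given an assignment $x$, let $\tilde x_i=1$ if some vertex $(i,1,t)$ is open, and let $\tilde x_i=0$ otherwise. Then $a=\tilde x_i$ at every open vertex $(i,a,t)$.

The model $P'_x$ draws $y\sim P_{\tilde x}$. It then draws the outcomes of the units uniformly, subject to one condition for each open vertex $(i,a,t)$: the outcomes of its edges must sum modulo 2 to bit $t$ of $y_i$. These conditions involve disjoint sets of units. Let $\cP$ consist of the models $P'$ built from far instances.

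\begin{proof}[Proof of Theorem \ref{th:unit}]
\emph{Assumptions.} Given $y$, the outcomes can be generated from independent fair bits by correcting one designated edge at each open vertex. So $P'_x$ can be sampled efficiently. Each outcome depends on boundedly many treatments and noise variables, and each of these affects boundedly many outcomes. This gives Assumption \ref{as:local}.

For a set $A$ of units, let $O$ be the set of open vertices whose edges all lie in $A$. The marginal probability of given outcomes on $A$ is $2^{|O|-|A|}$ times the probability under $P_{\tilde x}$ that the bits indexed by $O$ equal the observed sums. No two clusters represented in $O$ are at distance exactly two in $G$. The components that they induce are therefore cliques, and have bounded size. By Lemma \ref{le:tractable}, the required probability is a product of sums of bounded size. This gives Assumption \ref{as:tractable}.

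\emph{Hardness.} For a satisfiable instance, draw $\theta$ as in Lemma \ref{le:null}. Independently at each vertex $(i,a,t)$, split bit $t$ of $\theta_i(a)$ uniformly into a sum modulo 2, with one term for each incident edge. Let the outcome of a unit be its term at the endpoint selected by its own treatment. These potential outcomes have no interference. Under any $x$, the observed terms at a vertex that is not open are independent fair bits. At an open vertex they are uniform subject to their sum, which is a bit of $\theta(\tilde x)\sim P_{\tilde x}$. The outcomes thus have law $P'_x$, and the proof of Theorem \ref{th:main}(b) applies without change.

\emph{Certification.} Fix a far instance and arbitrary potential outcomes for the units, with isolated treatment table $\theta^*$. At each vertex, sum modulo 2 the values that $\theta^*$ gives to its edges when they select it. This yields words $u_{i,a}\in\{0,1\}^b$. Let $\Lambda_{i,a}=\{u_{i,a}\}$ if this word encodes a record, and let the list be empty otherwise.

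Choose four clusters in each good block. As they carry no cube, there are treatments $a_i$ for these four clusters under which the words $u_{i,a_i}$ cannot occur together in any outcome of $P$. Let $E_B$ be the event that the corresponding $4b$ vertices $(i,a_i,t)$ are all open. They are pairwise nonadjacent, so $\PP(E_B)\ge\rho^{4b\Delta}$ under independent treatments. On $E_B$, every outcome vector in the support of $P'_X$ differs from $\theta^*(X)$ at some edge incident to these vertices.

A unit touches at most two clusters, so it is involved in at most $2r$ of the events $E_B$. Every outcome vector in the support of $P'_X$ is therefore at distance at least
\[ F(X)=\frac1{2r}\sum_{B\text{ good}}1\{E_B\} \]
from $\theta^*(X)$, and changing one treatment changes $F$ by at most 1. By Lemma \ref{le:rare}, $\bar F\ge2\gamma N$ for $\gamma=(1-\eta)\rho^{4b\Delta}/(4Mb\Delta)$. Let $L=\gamma N$ if the description is that of a member of $\cP$ and $Y$ is in the support of $P'_X$, and let $L=0$ otherwise. By \eqref{eq:conc}, applied to the $N$ units, $L$ has level $2C_0\sqrt N\,e^{-2\gamma^2N}$. Hence $\gamma$ is certifiable.
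\end{proof}

\section{Proof of Theorem \ref{th:easy}}\label{sec:easy}

\begin{proof}[Proof of Theorem \ref{th:easy}]
\emph{Level.} Let $f=\theta$ be a table, and write $X^0=X$. For $q\ne q'$, let $A$ be the set on which $X^q$ and $X^{q'}$ agree, and let $y_A$ be the common value of $\theta(X^q)$ and $\theta(X^{q'})$ on $A$. Say that $q$ beats $q'$ if $P_{X^q}(y_A)>P_{X^{q'}}(y_A)$. At most one index can beat all of the others, and the test rejects exactly when index 0 does so. By exchangeability, this has probability at most $1/(Q+1)\le\alpha$.

\emph{Power.} Let $X'$ be an independent copy of $X$, let $A=\{i:X_i=X'_i\}$, and define
\[ \omega=\E\sum_{y_A}\min\big\{P_X(y_A),P_{X'}(y_A)\big\}. \]
Under the model, each comparison in \eqref{eq:test} fails with probability at most $\omega$. The power is thus at least $1-Q\omega\ge1-\omega/\alpha$, and it remains to bound $\omega$.

Given $(X,X')$, couple $Y\sim P_X$ and $Y'\sim P_{X'}$ so that $Y_A=Y'_A$ with the largest possible probability. Then $\PP(Y_A=Y'_A)=\omega$, and $(X',Y')$ is independent of $X$. Define a table by setting $\theta_i(X'_i)=Y'_i$ and filling $\theta_i(1-X_i')$ with fresh fair bits.

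We now build potential outcomes without reference to $X$. First draw $(X',Y',\theta)$. If $x$ treats at most one cluster, let $f(x)=\theta(x)$. Otherwise, draw $f(x)$ from the conditional law of $Y$ given $X'$, $Y'$ and $X=x$. Then $f$ is independent of $X$, and its isolated treatment table is $\theta$. We may take $f(X)=Y$ whenever $\sum_iX_i\ge2$. Conditioning on $f$ shows that $\PP(L(X,f(X))>\psi)\le\alpha'$.

Let $Z$ count the units outside the clusters of $A$ at which $Y$ and $\theta(X)$ differ, and let $t=(p(1-p)+\epsilon)N$. If $Y_A=Y'_A$ and $\sum_iX_i\ge2$, then $\psi=Z$. In that case $L>\psi$, or $L<t$, or $Z\ge t$. Therefore
\[ \omega\le\alpha'+\beta'+\PP(Z\ge t)+\PP\Big(\sum_iX_i\le1\Big). \]
Given $A$, the variable $Z$ is binomial with $b(n-|A|)$ trials and success probability $1/2$. Under either design, $n-|A|$ has mean $2p(1-p)n+O(1)$ and variance $O(n)$. So $Z/N$ has mean $p(1-p)+O(1/n)$ and variance $O(1/n)$, uniformly in $b$. By Chebyshev's inequality, the last two probabilities above sum to at most some $r_n\to0$.
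\end{proof}

For the remark on Fisher's hypothesis, take $A=[n]$ throughout. The argument for the level is unchanged when $f$ is constant. As $Y'$ is independent of $X$, a test of level $\alpha'$ rejects $(X,Y')$ with probability at most $\alpha'$. If it rejects $(X,Y)$ with probability at least $1-\beta'$, then $\omega=\PP(Y=Y')\le\alpha'+\beta'$.

\section{Proof of Theorem \ref{th:interval}}\label{sec:interval}

We use the following result of \citet{hastad}.

\begin{theorem}\label{th:hastad}
Let $0<\delta_0<1/4$. Given a system $H\xi=\beta$ of $m$ linear equations modulo 2, each in exactly three variables, it is NP-hard to distinguish the case in which some $\xi$ satisfies at least $(1-\delta_0)m$ equations from the case in which no $\xi$ satisfies more than $(1/2+\delta_0)m$.
\end{theorem}

Complementing all variables changes the left side of every equation. In the second case it follows that
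\begin{equation}\label{eq:bias}
\Big|\frac1m\sum_{e=1}^m(-1)^{(H\xi+\beta)_e}\Big|\le2\delta_0\qquad\text{for all }\xi.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:interval}]
Let $\eta=\epsilon/2$, choose $k$ with $2\eta^{-2}(1-\rho)^k\le\eta$, and let $\delta_0=\min(\eta^2/4,\epsilon/k)$. The experiment has $m$ groups. Each group contains $k$ \emph{senders} and $m^k$ \emph{receivers}, the latter indexed by $e=(e_1,\ldots,e_k)\in[m]^k$. Thus $N=m(m^k+k)$, and all units are randomized individually.

The senders have outcome zero. If the senders of a group have treatments $z\in\{0,1\}^k$, its receivers have outcomes
\[ Y_e=\sum_{t=1}^k(H\xi^t+z_t\beta)_{e_t}\pmod2, \]
where the vectors $\xi^t$ are uniform and independent, both within and across groups. Each $P_x$ is uniform on an affine subspace, so Gaussian elimination gives Assumption \ref{as:tractable}. Let $\cP$ consist of the models built from the second case of Theorem \ref{th:hastad}.

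\emph{Certification.} Write the outcomes of a group's receivers as a $\pm1$ vector, with the inner product normalized by $m^k$. Suppose that $y$ and $y'$ are possible under sender treatments $z\ne z'$. Their inner product is a product of $k$ averages, at least one of which has the form \eqref{eq:bias}. Hence $|\langle y,y'\rangle|\le2\delta_0\le\eta^2/2$.

Fix arbitrary potential outcomes, take the treatments to be independent, and condition on the treatments of all receivers. This fixes the vector $u$ of values of $\theta^*(X)$ at the receivers of each group. Call $z$ exceptional for the group if some $y$ that is possible under $z$ has $\langle y,u\rangle\ge\eta$. If $q$ values of $z$ are exceptional, choosing one such $y$ for each gives
\[ q^2\eta^2\le\Big\|\sum y\Big\|^2\le q+q^2\eta^2/2, \]
so that $q\le2\eta^{-2}$. The groups therefore receive exceptional treatments independently, each with probability at most $\eta$.

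By Hoeffding's inequality, more than $2\eta m$ groups do so with probability at most $e^{-2\eta^2m}$. Under either design this probability is at most $C_0\sqrt N\,e^{-2\eta^2m}$, which tends to zero. Outside this event, every $y$ in the support of $P_X$ satisfies, for large $m$,
\[ d(y,\theta^*(X))\ge(1-2\eta)(1-\eta)m^{k+1}/2\ge(1/2-\epsilon)N. \]
So $1/2-\epsilon$ is certified by returning $(1/2-\epsilon)N$ when the description is that of a member of $\cP$ and $Y$ is in the support of $P_X$, and returning zero otherwise.

\emph{Hardness.} In the first case of Theorem \ref{th:hastad}, write $\beta=H\sigma+\zeta$, where $\zeta$ has at most $\delta_0m$ nonzero entries. Since $\xi^t+z_t\sigma$ is uniform, the same model is generated by
\[ Y_e=\theta_e+\sum_{t=1}^kz_t\zeta_{e_t}\pmod2,\qquad\theta_e=\sum_{t=1}^k(H\xi^t)_{e_t}\pmod2. \]
Use this formula to define $f(x)$ when $x$ treats at least two units, and let $f(x)=\theta$ otherwise, with $\theta=0$ at the senders. Then $\theta^*=\theta$, and $\psi\le k\delta_0N\le\epsilon N$ under every assignment. The data have the law prescribed by $P$, apart from an event of vanishing probability. Hence a bound of asymptotic level $\alpha$ has $\PP(L>\epsilon N)\le\alpha+o(1)$ in the first case.

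If a polynomial-time bound of asymptotic level $\alpha$ had $\PP(L>\epsilon N)>\alpha+\delta$ under all but finitely many members of $\cP$, repeated simulation would distinguish the two cases of Theorem \ref{th:hastad}. This would give $\NP\subseteq\BPP$.
\end{proof}

\end{document}
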